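# Gaussian equivalence beyond shallow networks: a sharp threshold for learning from deep generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow networks trained on the output of a deep generator often behave as if their inputs were Gaussian. We ask whether a more powerful learner can escape this equivalence. We consider a Lipschitz generator of any depth and with any weights, in dimension $N$, with a random teacher acting on its latent variables. First, we prove that once the inputs are whitened and normalised, *every* bounded observable chosen without knowledge of the input basis takes its Gaussian value, up to $N^{-1+\varepsilon}$ standard deviations. Second, we deduce that no efficient statistical-query learner can beat the Bayes error of the Gaussian model at the precision of $N^{2-\varepsilon}$ samples. For odd generators with a regular spectrum, the same barrier holds on raw inputs, polynomially beyond the proportional regime. Finally, we show that the exponent $2$ is sharp: there are generators for which the error drops to zero, in polynomial time, at the precision of $N^{2+\varepsilon}$ samples.

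## 1 Introduction

Most exact learning curves are computed for Gaussian inputs. They are relevant to structured data because of Gaussian equivalence: for many learners, the data can be replaced by a Gaussian vector with the same first two moments. Goldt et al. (2022) proved a version of this statement for generators with one layer. They conjectured that it holds for deep, pre-trained generators, when the student is a linear model or a two-layer network with few neurons.

Such students see only a few projections of each input, so the equivalence might simply reflect their weakness. Here we remove the restriction on the architecture of the student and determine how far the equivalence survives.

**The deep hidden manifold.** We use the data model of Goldt et al. (2020, 2022). A latent vector $c\sim\mathcal N(0,I_D)$ is fed to a generator $\mathcal G$, and the label is
$$y=g(\nu),\qquad \nu=W^\top c\in\mathbb R^M .$$
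The teacher $W\in\mathbb R^{D\times M}$ is random and $g$ is bounded and measurable. Except in Sec. 3.3, the output of the generator is centred, whitened and normalised:
$$z=\Omega^{-1/2}\big(\mathcal G(c)-\mathbb E\,\mathcal G(c)\big)\in\mathbb R^N,\qquad x=\sqrt N\,z/|z| ,$$
where $\Omega$ is the covariance of $\mathcal G(c)$. Principal components of small variance may be discarded first. A predictor $\phi$ has test error $\mathsf{pmse}(\phi)=\frac12\mathbb E(y-\phi(x))^2$.

**The Gaussian model and its error floor.** Let $\Phi=\mathbb E\,zc^\top$. The Gaussian model replaces $z$ by $z^*=\Phi c+(I-\Phi\Phi^\top)^{1/2}\xi$, with $\xi$ an independent standard Gaussian vector, and $x$ by $x^*=\sqrt N z^*/|z^*|$. In this model the input explains a fraction
$$\varrho=\operatorname{tr}(\Phi^\top\Phi)/D$$
of the variance of $\nu$, and the rest is noise. Asymptotically, no predictor does better than
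$$\mathsf{pmse}_G=\tfrac12\,\mathbb E_t\operatorname{Var}_{t'}\, g\big(\sqrt\varrho\,t+\sqrt{1-\varrho}\,t'\big),\qquad t,t'\sim\mathcal N(0,I_M)\text{ independent}.$$
In the true model this "noise" is a deterministic function of $c$. A deep student could in principle invert the generator and remove it. We show what precision this requires, by proving:

1. A **Gaussian equivalence theorem for all observables** (Theorem 1). It covers deep generators with fixed weights and arbitrary bounded functions of the whole input.
2. Its consequences for **fully connected networks of any depth** (Corollary 2) and for **statistical-query learners** (Theorem 3). For the latter, $\mathsf{pmse}_G$ is a barrier up to the precision of $N^{2-\varepsilon}$ samples.
3. The same barrier for **raw inputs** from odd generators, in a shorter range of precisions (Theorem 4).
4. A **matching algorithm**, which shows that the exponent $2$ cannot be improved (Theorem 5).

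**Further related work.** Gaussian equivalence has been proved for random features (Hu and Lu, 2023), for ridge regression on deep random features (Schröder et al., 2023), and for empirical risk minimisation under a pointwise normality assumption (Montanari and Saeed, 2022). Gheissari and Jagannath (2025) treat online SGD on mixtures of product measures, and Seddik et al. (2020) treat spectral statistics of Lipschitz generators. Wen et al. (2025) show that the equivalence can fail for random features under quadratic scaling. Each of these results concerns a particular family of learners or statistics. Experiments suggest that deep networks also use the first two moments before the higher ones (Refinetti et al., 2023).

Lower bounds for finding non-Gaussian structure usually concern data that are exactly Gaussian outside a low-dimensional subspace (Diakonikolas et al., 2017, 2023; Székely et al., 2024). Our data may be non-Gaussian in all $N$ coordinates, with no explicit form. Moreover, part of the problem *is* learnable, and it has to be separated from the rest.

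We borrow several ideas. Expanding a bounded query by degree under a random rotation follows Diakonikolas et al. (2023); see also Latourelle-Vigeant and Misiakiewicz (2026). Trading the symmetry of a learner for a random rotation of its data follows Shamir (2018) and Abbe and Boix-Adserà (2022). Our average over the teacher is related to the $1/N$ rate for typical one-dimensional projections (Klartag and Sodin, 2012; Bobkov et al., 2020), to the near-linearity of conditional means (Hall and Li, 1993), and to the two-sample calculations of Reeves (2017).

## 2 The Gaussian equivalence theorem for all observables

### 2.1 Statement of the theorem

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. Fix $\Lambda\ge2$ and $M$, and assume:

- **A1)** The map $c\mapsto z$ is $\Lambda$-Lipschitz.
- **A2)** $1/\Lambda\le N/D\le\Lambda$ and $1/\Lambda\le\varrho\le1-1/\Lambda$.
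- **A3)** The entries of $W$ are i.i.d. $\mathcal N(0,1/D)$.

An observer who knows the input basis can inspect one coordinate and see that it is not Gaussian. We model ignorance of the basis by an independent Haar matrix $U\in O(N)$. Given $(W,U)$, let $P$ be the law of $(\nu,Ux)$ and $P^*$ the law of $(\nu,Ux^*)$. The law $P^*$ depends only on
$$T=W^\top W,\qquad S=W^\top\Phi^\top\Phi W,\qquad \Theta=UV,\quad\text{where } V=\Phi WS^{-1/2}.$$
The orthonormal columns of $\Theta$ are the informative input directions of the Gaussian model. A learner can find them, so we allow observables to depend on them.

**Theorem 1.** *Assume A1–A3. For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for $N\ge N_0(\varepsilon,\Lambda,M)$. For every measurable function $f(\Theta;\nu,x)$ with $|f|\le1$, with probability at least $1-e^{-N^\gamma}$ over $(W,U)$,*
$$\big|\mathbb E_Pf-\mathbb E_{P^*}f\big|\le N^{-1+\varepsilon}\sqrt{\operatorname{Var}_{P^*}f}+e^{-N^\gamma}.\tag{1}$$

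The proof is in Appendix A.

### 2.2 Discussion

The theorem of Goldt et al. (2022) concerns one-layer generators and smooth functions of finitely many projections, with an error bound of order $N^{-1/2}$ at best. In Theorem 1 the depth is arbitrary, and $f$ may be discontinuous and depend on all coordinates. In return, we need preprocessing and a generic basis.

The rate is what makes the theorem useful for learning. Estimating $\Theta$ coordinate by coordinate requires accuracy finer than $N^{-1/2}$, while non-Gaussian effects stay below $N^{-1+\varepsilon}$. Between these scales, the informative directions can be learnt and the non-Gaussian structure remains invisible.

**Example (normalising flows).** Let $c\mapsto z$ be a bi-Lipschitz bijection satisfying A2. Applying its inverse to $x$ recovers $c$ up to $O(1)$, and hence $\nu$ up to $O(N^{-1/2})$. For Lipschitz $g$, the label is thus asymptotically a function of the input. By Theorem 1, each observable nevertheless sees a fraction $1-\varrho$ of the variance of $\nu$ as independent noise.

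The proof expands $f$ in spherical harmonics in the directions orthogonal to $\Theta$. Two independent inputs have overlap $O(N^{-1/2})$, so degree $k$ contributes at most about $N^{-k/4}$. This settles $k\ge4$. Degrees $2$ and $3$ are controlled by whitening and the Poincaré inequality. Degrees $0$ and $1$ need the randomness of the teacher, through a second expansion in Hermite polynomials of $W$.

Preprocessing cannot simply be dropped from (1). For instance, the fluctuations of $|z|^2$ depend on fourth moments and are visible in every basis.

## 3 Analysis of deep and general learners

### 3.1 Gradient descent in fully connected networks

Consider any network that reads its input through a dense first layer with i.i.d. centred Gaussian initial weights. The remaining architecture is arbitrary. Let $R(\theta)$ and $R^*(\theta)$ be its population losses on $(y,x)$ and $(y,x^*)$. Let $\nabla_j$ denote the gradient with respect to the incoming weights of neuron $j$. Write $s_j(\theta)^2$ for the total variance of the single-sample gradient $\nabla_j$ in the Gaussian model. No rotation is applied to the data here.

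**Corollary 2.** *Assume A1–A3 and let $\varepsilon>0$. There is $\gamma'>0$ with the following property. Train the network by mini-batch SGD on the Gaussian model. Suppose that the numbers of parameters, steps and samples are at most $e^{N^{\gamma'}}$, and that the single-sample loss and gradient are uniformly bounded by the same quantity. Then with probability $1-o(1)$, at every iterate $\theta$ and for every neuron $j$,*
$$|\nabla_jR(\theta)-\nabla_jR^*(\theta)|\le N^{-1+\varepsilon}s_j(\theta)+e^{-N^{\gamma'}} .$$
*The same bound holds for $|R(\theta)-R^*(\theta)|$, with the standard deviation of the loss in place of $s_j$.*

For batch sizes below $N^{2-3\varepsilon}$, the first term is a vanishing fraction of the mini-batch noise. The Gaussian run is therefore also a run of inexact gradient descent on the true data, with the same test error. The corollary does not assert that a separate run on true samples stays close to it.

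### 3.2 The best error of a statistical-query learner

A statistical-query learner accesses the law of $(y,Ux)$ by adaptively submitting functions $f$ with $|f|\le1$ (Kearns, 1998). An *oracle of precision $n$* answers with a number within
$$\sqrt{\operatorname{Var}(f)/n}+1/n$$
of $\mathbb Ef$, which is the accuracy of an average over $n$ samples (Feldman et al., 2017). This is the usual model for gradient methods with inexact gradients. The learner may know $\mathcal G$ and $g$, but not $U$ or $W$, and its output is an arbitrary predictor.

**Theorem 3.** *Assume A1–A3 and let $\varepsilon>0$.*

*(a) There are $\gamma'>0$ and an oracle of precision $N^{2-\varepsilon}$ against which every learner making at most $e^{N^{\gamma'}}$ queries has $\mathsf{pmse}\ge\mathsf{pmse}_G-o(1)$, with probability $1-o(1)$.*

*(b) Let $M=1$ and let $g$ be Lipschitz with $\hat g=\mathbb E[tg(t)]\ne0$ for $t\sim\mathcal N(0,1)$. Then $N$ queries to any oracle of precision $N^{1+\varepsilon}$ suffice to reach $\mathsf{pmse}_G+o(1)$, with probability $1-o(1)$.*

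For these teachers, the optimal error throughout $N^{1+\varepsilon}\le n\le N^{2-\varepsilon}$ depends on the generator only through the number $\varrho$. A single neuron attains it, and neither depth nor width improves on it. Corollary 2 and Theorem 3 are proved in Appendix B.

### 3.3 Raw inputs

The error floor is not created by preprocessing. Let the learner now see $U\mathcal G(c)$ itself, plus Gaussian noise of standard deviation $N^{-a}$ per coordinate, for any fixed $a\ge0$. We assume:

- **B1)** $\mathcal G$ is $\Lambda$-Lipschitz and odd, $\Omega\succeq I/\Lambda$, $1/\Lambda\le N/D\le\Lambda$ and $\varrho\le1-1/\Lambda$.
- **B2)** The eigenvalues of $\Omega$ can be split into groups, each with at least $N^{1-\beta}$ members and diameter at most $\Lambda N^{-2\beta/3}$.

Networks with $\tanh$ or $\operatorname{erf}$ activations and no biases are odd. Condition B2 excludes outlying eigenvalues. It holds, for example, for the quantiles of a density on an interval that vanishes at most like a square root at the edges.

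**Theorem 4.** *There is $\beta_0=\beta_0(\Lambda,M)>0$ with the following property. Assume A3, B1 and B2 for a fixed $\beta\in(0,\beta_0]$. There is an oracle with additive error at most $N^{-1/2-\beta/10}$ against which every learner making at most $\exp(N^{\beta/200})$ queries has $\mathsf{pmse}\ge\mathsf{pmse}_G-o(1)$, with probability $1-o(1)$.*

This additive error corresponds to $N^{1+\beta/5}$ samples, which is beyond the whole proportional regime. We have not optimised the exponent. The proof is in Appendix C.

## 4 Where the equivalence ends

The threshold is already attained by one-layer generators. Take $D=N$ and $z_i=\sigma(a_i^\top c)$ with orthonormal $a_i$. Let $\sigma$ be increasing and bi-Lipschitz, with Gaussian moments $\mathbb E\sigma=0$, $\mathbb E\sigma^2=1$ and $\mathbb E\sigma^3>0$. A standardised leaky ReLU is an example. Take $M=1$ and $g$ odd, bounded and Lipschitz with $\hat g\ne0$. Then A1 and A2 hold, and $\mathsf{pmse}_G$ is a positive constant.

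**Theorem 5.** *In this model, under A3, fix $\varepsilon>0$. The test error can be made to tend to zero in probability:*

*(a) in polynomial time, with any oracle of precision $N^{2+\varepsilon}$;*

*(b) with $e^{O(N)}$ queries, with any oracle of precision $N^{1+\varepsilon}$.*

The proof is in Appendix D. Part (a) shows that the exponents in Theorems 1 and 3(a) are optimal. Part (b) shows that the barrier is computational, since it disappears when exponentially many queries are allowed.

Our lower bounds are specific to the statistical-query model, whose errors may be adversarial. They do not cover algorithms with exact access to individual samples. Such algorithms are known to beat statistical-query thresholds in some tensor problems (Dudeja and Hsu, 2021), and we do not determine their threshold here.

## A Proof of Theorem 1

After collecting some tools, we average first over the teacher and then over the rotation.

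Constants $C$ depend only on $\Lambda$ and $M$, and $\|\cdot\|_q$ is the $L^q$ norm. Put $\ell=N^\gamma$ and $p=\lceil\ell^2\rceil$. We write $a\lesssim b$ for $a\le p^Cb$. We take $\gamma$ so small that the finitely many factors $p^C$ that occur are below $N^{\min(\varepsilon,1/8)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $N^Ce^{-p}$. A prime denotes an independent sample, and $\mathbb E_c$ is the average over a sample.

### A.1 Tools

**Lemma 6.** *Let $X$ be a centred $C$-Lipschitz image of a standard Gaussian vector, with at most $CN$ coordinates.*

*(a) For $|u|\le1$, $\|B\|\le1$ and $2\le q\le N$,*
$$\|u^\top X\|_q\le C\sqrt q,\qquad \|X^\top BX-\mathbb EX^\top BX\|_q+\|X^\top BX'\|_q\le C\sqrt{qN}.$$
*(b) For any random variable $a$ with values in a Hilbert space,*
$$|\mathbb E[a\otimes X]|+\big|\mathbb E[a\otimes(X^{\otimes2}-\mathbb EX^{\otimes2})]\big|\le C\|a-\mathbb Ea\|_2,\qquad |\mathbb E[a\otimes X^{\otimes3}]|\le C\sqrt N\|a\|_2 .$$

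*Proof.* Part (a) follows from the Gaussian inequality $\|F-\mathbb EF\|_q\le C\sqrt q\,\|\nabla F\|_q$ (Pisier, 1986), which also gives $\|X\|_q\le C\sqrt N$.

For (b), let $Y$ be a symmetric tensor with $|Y|=1$. The Poincaré inequality gives $\operatorname{Var}\langle Y,X\rangle\le C$, and then $\operatorname{Var}\langle Y,X^{\otimes2}\rangle\le C\,\mathbb E|YX|^2\le C$. Cauchy–Schwarz, applied to each coordinate of $a$, gives the first bound. Taking $a=X$ shows $|\mathbb EX^{\otimes3}|\le C\sqrt N$. If $Y$ has order three and slices $Y_i$, then
$$\operatorname{Var}\langle Y,X^{\otimes3}\rangle\le C\sum_i\mathbb E\langle Y_i,X^{\otimes2}\rangle^2\le CN.$$
Hence $\mathbb E\langle Y,X^{\otimes3}\rangle^2\le CN$, which gives the second bound. ∎

**Wiener chaos** (Janson, 1997). Let $J=J(c)$ be a matrix with $D$ rows such that $\Gamma=J^\top J/D$ is invertible. For fixed $c$, the matrix $W^\top J$ has $M$ independent Gaussian rows of covariance $\Gamma$. Call its density $\varphi_\Gamma$. If $\Psi$ is bounded and Hilbert-valued, the component of degree $k$ in $W$ of $H_c=\Psi(W^\top J)$ is
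$$H_c^{(k)}=\frac1{k!}\big\langle A_k(\Gamma),\,:\!(W^\top J)^{\otimes k}\!:\big\rangle,\qquad A_k(\Gamma)=\int\Psi\otimes(-\nabla)^k\varphi_\Gamma ,\tag{2}$$
where the colons denote the Wick product.

For two samples let $\mathcal R=\Gamma^{-1/2}J^\top J'\,\Gamma'^{-1/2}/D$. The correlation between their $k$th chaoses is the $k$th tensor power of $I_M\otimes\mathcal R$. So for any scalar or vector weight $h(c)$,
$$\big\|\mathbb E_c[h\otimes H_c^{(k)}]\big\|_2^2\le\mathbb E\big[|\langle h,h'\rangle|\,\|\mathcal R\|^k\big]\,\sup_c\|H_c^{(k)}\|_2^2 .\tag{3}$$
Since $\|\mathcal R\|\le1$, the same bound holds for the sum of all components of degree at least $k$.

**Spherical harmonics** (Atkinson and Han, 2012). Let $\mathcal H_k$ be the harmonics of degree $k$ on the unit sphere of $\mathbb R^d$, with the inner product of the uniform law. For Haar $O$, on either component of $O(d)$, different degrees are uncorrelated and
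$$\mathbb E_O[Y(O\omega)Y'(O\omega')]=\langle Y,Y'\rangle\,Q_k(\omega^\top\omega'),\qquad Y,Y'\in\mathcal H_k .\tag{4}$$
Here $Q_k(s)=\mathbb E(s+i\sqrt{1-s^2}\,\tau)^k$, where $\tau$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The number in brackets has modulus at most one, so
$$\sup_{j\ge k}|Q_j(s)|\le\mathbb E(s^2+\tau^2)^{k/2},\qquad\text{with }\|\tau\|_q\le C\sqrt{q/d}.\tag{5}$$
For $k\le3$, the kernel $Q_k(\omega^\top\omega')$ is a bounded constant times the inner product of the traceless parts of $\omega^{\otimes k}$ and $\omega'^{\otimes k}$.

**Lemma 7.** *Let $F=\sum_kF_k$ be a Hilbert-valued Wiener chaos expansion. Alternatively, let $F$ be a function on a product of groups $O(d_j)$, with $d_j\ge p+2$, and let $F_k$ be a sum of matrix coefficients of representations $\bigotimes_j\mathcal H_{k_j}$ with $\sum_jk_j=k$. Then*
$$\|F_k\|_q\le q^{2k}\|F_k\|_2\qquad(k\le p,\ q\ge2),$$
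*on each connected component in the second case. Suppose that $k_0\le4$, that $\|F_k\|_2\le\alpha\,(p^CN^{-1/4})^k$ for $k_0\le k\le p$, and that $\|F_{>p}\|_2\le e^{-3p}$. Then w.o.p.*
$$|F_{\ge k_0}|\lesssim\alpha N^{-k_0/4}+e^{-2p}.$$

*Proof.* The first case is Gaussian hypercontractivity. In the Hilbert–Schmidt metric, $SO(d)$ has Ricci curvature $(d-2)/4$ (Meckes, 2019), and the coefficients of $\mathcal H_k$ have Laplace eigenvalue $k(k+d-2)/2$. Rescale each factor to curvature one. Then $F_k$ is a sum of eigenfunctions with eigenvalues at most $4k$. The heat semigroup at time $\frac12\log(q-1)$ is a contraction from $L^2$ to $L^q$ (Bakry et al., 2014, Ch. 5), which proves the inequality.

For the last claim, sum the $L^p$ norms over $k\le p$ and apply Markov's inequality. Apply Chebyshev's inequality to $F_{>p}$. ∎

### A.2 Averaging over the teacher

This subsection uses only Lemma 6 for $X=(c,z)$ and the second moments of $X$. It therefore applies equally to $(c,z^*)$.

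Write $x=\vartheta z$ and set
$$J=[c,\ \Phi^\top x],\qquad J^0=[c,\ \Phi^\top z],\qquad \bar\Gamma=\mathbb E\,J^{0\top}J^0/D=\begin{pmatrix}1&\varrho\\ \varrho&\varrho\end{pmatrix}.$$
By A2, $\bar\Gamma$ is well conditioned. Both $\Gamma$ and $\vartheta$ are smooth functions of the centred vector
$$\delta=\big(J^{0\top}J^0/D-\bar\Gamma,\ |z|^2/N-1\big),$$
and equal $\bar\Gamma$ and $1$ at $\delta=0$. By Lemma 6(a), the event $\mathcal E=\{|\delta|\le C\sqrt{p/N}\}$ holds w.o.p. When both samples lie in $\mathcal E$, the same lemma bounds $\|\mathcal R\|$ by $C\sqrt{q/N}$ in $L^q$.

Call $W$ *regular* if $S-\varrho I$ and $T-I$ have norm at most $C\sqrt{p/N}$. This also holds w.o.p. Let $\Sigma_W$ be the covariance of $W^\top J^0$ given $W$. Its blocks are $T,S,S,S$.

**Proposition 8.** *Let $\Psi$ be Hilbert-valued, bounded by $C$, and supported in a centred ball of radius $C\sqrt p$. Put*
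$$\mu=\int|\Psi|\,\varphi_{\bar\Gamma}+e^{-p/2},\qquad L_\Psi(W)=A_0(\bar\Gamma)+\tfrac12\langle A_2(\bar\Gamma),\Sigma_W-\mathbb E\Sigma_W\rangle .$$
*Then w.o.p. over $W$ we have $|L_\Psi|\lesssim\mu$ and*
$$|\mathbb E_c\Psi(W^\top J)-L_\Psi|\lesssim\frac\mu N,\qquad \big|(I-VV^\top)\,\mathbb E_c[x\otimes\Psi(W^\top J)]\big|\lesssim\frac\mu{\sqrt N}.$$

*Proof.* We restrict both averages to $\mathcal E$, at a cost $N^Ce^{-p}\le\mu/N$.

Let $\Gamma$ be within $C\sqrt{p/N}$ of $\bar\Gamma$. On the support of $\Psi$, all derivatives of $\varphi_\Gamma$ of bounded order, in its argument and in $\Gamma$, are $\lesssim\varphi_{\bar\Gamma}$. Thus for $k\le3$, the tensor $A_k$ and its first two derivatives in $\Gamma$ are $\lesssim\mu$. This bounds $L_\Psi$.

Let $a$ be an entry of $\mathbf 1_{\mathcal E}\vartheta^jA_k(\Gamma)$ with $j\le4$, and let $\bar a$ be the same entry of $A_k(\bar\Gamma)$. Taylor expansion in $\delta$, together with $\mathbb E\delta=0$, gives
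$$\|a-\bar a\|_2\lesssim\mu N^{-1/2},\qquad|\mathbb Ea-\bar a|\lesssim\mu N^{-1}.\tag{6}$$
Since $|\mathbb EX^{\otimes2}|\le C\sqrt N$, Lemma 6(b) then gives
$$|\mathbb E[a\otimes X]|+\big|\mathbb E[a\otimes X^{\otimes2}]-\bar a\otimes\mathbb EX^{\otimes2}\big|\lesssim\mu N^{-1/2},\qquad|\mathbb E[a\otimes X^{\otimes3}]|\lesssim\mu N^{1/2}.\tag{7}$$

For higher degrees, there are at most $(2M)^k$ orthonormal Hermite polynomials of degree $k\le p$ in $2M$ variables. Each is at most $(C\sqrt p)^k$ on the support of $\Psi$. Hence
$$\|H_c^{(k)}\|_2\le p^{Ck}\mu\qquad(1\le k\le p).\tag{8}$$

*First average.* The columns of $J^0$ are images of $X$ under linear contractions. By (2), the $L^2$ norm of the component of degree $k\le3$ is therefore controlled by $D^{-k/2}|\mathbb E[a\otimes X^{\otimes k}]|$. By (6) and (7):

- degree $0$ equals $A_0(\bar\Gamma)$, up to an error $\lesssim\mu/N$;
- degree $1$ is $\lesssim\mu/N$;
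- degree $2$ equals the second term of $L_\Psi$, up to an error $\lesssim\mu N^{-3/2}$;
- degree $3$ is $\lesssim\mu/N$.

By (3) and (8), degree $k\in[4,p]$ has $L^2$ norm at most $\mu(p^CN^{-1/4})^k$. By (3) and $|\Psi|\le C$, the degrees above $p$ have total norm at most $C(Cp/N)^{p/4}\le e^{-3p}$. Lemma 7, applied to these terms and to the four errors above, gives the claim.

*Second average.* The weight $x$ adds one factor of $X$.

- Degree $0$ is $\lesssim\mu N^{-1/2}$ by (7).
- In degree $1$, both columns of $J^0$ satisfy $\mathbb E[z(J_i^0)^\top]=\Phi$. The main term in (7) therefore gives a sum of tensors whose first factor is a column of $\Phi W$, and $I-VV^\top$ annihilates these. The remainder is $\lesssim\mu/N$.
- Degree $2$ is $\lesssim D^{-1}\mu N^{1/2}$.

For $k\ge3$ we use (3) with $\|\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\,x^\top x'\|_2\le C\sqrt N$. Lemma 7 then applies with $\alpha=\mu N^{1/4}$ and $k_0=3$. ∎

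We need these estimates for the variables
$$\zeta=(\nu,t),\qquad t=V^\top x=S^{-1/2}W^\top\Phi^\top x,$$
which are not linear in $W$. Let $\pi$ be the law of $M$ independent pairs of standard Gaussian variables with correlation $\sqrt\varrho$.

**Proposition 9.** *Let $\psi$ satisfy the assumptions made on $\Psi$ in Proposition 8, and put $\mu=\int|\psi|\,d\pi$. There is a function $L(W)$, depending on the generator only through $\Phi$, such that with probability at least $1-e^{-3\ell}$,*
$$|L|\lesssim\mu+e^{-3\ell},\qquad|\mathbb E_c\psi(\zeta)-L|\lesssim\frac\mu N+e^{-3\ell},\qquad\big|(I-VV^\top)\mathbb E_c[x\otimes\psi(\zeta)]\big|\lesssim\frac\mu{\sqrt N}+e^{-3\ell}.$$

*Proof.* For symmetric $s$ within $C\sqrt{p/N}$ of $\varrho I$, put $\Psi_s(\nu,u)=\psi(\nu,s^{-1/2}u)$. Put $\Psi_s=0$ otherwise. For regular $W$ we have $\psi(\zeta)=\Psi_S(W^\top J)$. Let $\Psi_s^\eta$ be the convolution of $\Psi_s$ with a smooth bump of radius $\eta=e^{-10\ell}$.

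*The smooth part.* The map $s\mapsto\Psi^\eta_s$ is $N^C\eta^{-2M-1}$-Lipschitz in the uniform norm. Comparing Gaussian densities on the support gives $\int|\Psi_s^\eta|\varphi_{\bar\Gamma}\le C\mu$. Take a net of values of $s$ with mesh $\eta^{2M+2}$. It has $e^{C\ell}$ points, so Proposition 8 holds at all of them simultaneously. This proves the three bounds for $\Psi_S^\eta$, with $L$ taken at the net point nearest to $S$.

*The rough part.* Fix two samples in $\mathcal E$ with $\|\mathcal R\|\le1/2$, and consider
$$G=\big(\sqrt D\,(S_{mm'})_{m\le m'},\ W^\top J,\ W^\top J'\big)$$
as a function of the standard Gaussian matrix $\tilde W=\sqrt DW$. Let $\mathcal M=(\partial G)(\partial G)^\top$ be the Gram matrix of its gradients.

The mean of $\mathcal M$ is block diagonal. The first block is diagonal, with entries at least $2\operatorname{tr}(\Phi^\top\Phi)^2/D\ge2\varrho^2$. The second is $I_M\otimes[J,J']^\top[J,J']/D\succeq I/C$. By Lemma 6(a), $\|\mathcal M-\mathbb E\mathcal M\|\le C\sqrt{p/N}$ w.o.p.

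Let $\chi$ be a smooth cutoff in $\mathcal M$ that equals one on a fixed neighbourhood of $\mathbb E\mathcal M$ and is supported where $\mathcal M$ and $\mathcal M^{-1}$ are bounded. For a unit vector $e$ put $u=\chi\,(\partial G)^\top\mathcal M^{-1}e$. Gaussian integration by parts gives, for smooth bounded $h$,
$$\big|\mathbb E[\chi\,\partial_eh(G)]\big|=\big|\mathbb E[h(G)(\langle\tilde W,u\rangle-\operatorname{div}u)]\big|\le N^C\|h\|_\infty .$$
So translating $G$ by a vector of length at most $\eta$ changes its law by at most $N^C(\eta+e^{-p})$ in total variation.

Apply this to translations of the block $W^\top J$ alone. With $\Delta=\Psi_S-\Psi_S^\eta$, we obtain
$$\big|\mathbb E_W\langle\Delta(W^\top J),\Delta(W^\top J')\rangle\big|\le N^C(\eta+e^{-p}).$$
The pairs of samples we excluded have probability at most $N^Ce^{-p}$. Averaging over the pair shows that $\mathbb E_c\Delta$ and $\mathbb E_c[x\otimes\Delta]$ have second moments at most $N^Ce^{-10\ell}$. They therefore exceed $e^{-3\ell}$ with probability at most $N^Ce^{-4\ell}$. ∎

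### A.3 Averaging over the rotation

The frame $\Theta$ is uniform and independent of $W$. We condition on it. Let $d=N-M$ and write
$$Ux=\Theta t+\sqrt{N-|t|^2}\;O\omega .$$
Here $\omega$ is the direction of $(I-VV^\top)x$. Given $(W,\Theta)$, the map $O$ is a Haar isometry between the orthogonal complements of $V$ and $\Theta$. We regard $f$ as a function $f(\zeta,O\omega)$, whose form does not depend on $W$.

**Centring and truncation.** For regular $W$, the vector $\zeta$ lies w.o.p. in the ball $\mathcal B$ of radius $C\sqrt p$, under both models. Subtract from $f$ the constant that minimises
$$v^2=\int_{\mathcal B}\|f(\zeta,\cdot)\|_2^2\,d\pi(\zeta),$$
and then set $f=0$ outside $\mathcal B$. This changes the left side of (1) by at most $N^Ce^{-p}$, and $|f|\le2$.

Under $P^*$, the direction $O\omega$ is uniform and independent of $\zeta$. The pair $(\nu,V^\top z^*)$ is Gaussian, with covariance within $C\sqrt{p/N}$ of that of $\pi$. It is independent of $r=|(I-VV^\top)z^*|$, and
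$$V^\top z^*=tr/\sqrt{N-|t|^2}.$$
With probability at least $1/2$ we have $r=\sqrt N+O(1)$. A change of variables then shows that the density of $\zeta$ on $\mathcal B$ is at least $1/C$ times that of $\pi$. Hence, in terms of the original $f$,
$$v^2\le C\operatorname{Var}_{P^*}f .\tag{9}$$

**The expansion.** Let $f_k(\zeta)\in\mathcal H_k$ be the harmonic components of $f(\zeta,\cdot)$, and put
$$F_k(O)=\mathbb E_c[\mathbf 1_{\mathcal E}f_k(\zeta)(O\omega)].$$
Then $\mathbb E_Pf=\sum_kF_k$, up to $N^Ce^{-p}$. By (4),
$$\|F_k\|_2^2=\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\langle f_k(\zeta),f_k(\zeta')\rangle\,Q_k(\omega^\top\omega')\big].\tag{10}$$
We apply Proposition 9 to $f_0$ in both models. In the true model we also apply it to
$$\psi_1=f_1/\sqrt{1-|t|^2/N},\qquad\psi_2=\|f(\zeta,\cdot)\|_2^2 .$$
Fix a regular $W$ for which all the conclusions hold, and put $\bar v=v+Ne^{-3\ell/2}$. The bound for $\psi_2$ gives $\sum_k\mathbb E_c|f_k(\zeta)|^2\lesssim\bar v^2$.

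*Degree 0.* In the Gaussian model, $\mathbb E_{P^*}f$ is exactly the average of $f_0(\zeta)$. The two models share the same $L$, so $|F_0-\mathbb E_{P^*}f|\lesssim\bar v/N$.

*Degree 1.* Since $Q_1(s)=s$, Proposition 9 gives
$$\|F_1\|_2=N^{-1/2}\big|(I-VV^\top)\,\mathbb E_c[\mathbf 1_{\mathcal E}\,x\otimes\psi_1(\zeta)]\big|\lesssim\bar v/N .$$

*Degrees 2 and 3.* On $\mathcal E\cap\{\zeta\in\mathcal B\}$, the vector $\omega$ is $(I-VV^\top)z$ times a scalar of size at most $C/\sqrt N$. By (10) and Cauchy–Schwarz,
$$\|F_k\|_2^2\lesssim\bar v^2N^{-k}\sup_Y\mathbb E\langle Y,z^{\otimes k}\rangle^2,$$
where $Y$ ranges over traceless unit tensors. For $k=2$, whitening gives $\mathbb E\langle Y,z^{\otimes2}\rangle=\operatorname{tr}Y=0$, so the supremum is at most $C$. For $k=3$ it is at most $CN$, by the proof of Lemma 6. In both cases $\|F_k\|_2\lesssim\bar v/N$.

*Degrees at least 4.* On the same event, Lemma 6(a) bounds $\omega^\top\omega'$ by $C\sqrt{q/N}$ in $L^q$. By (5), (10) and Cauchy–Schwarz,
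$$\|F_k\|_2\lesssim\bar v\,(Cp/N)^{k/4}\qquad(k\le p).$$
Using $|f|\le2$ instead gives $\|F_{>p}\|_2\le C(Cp/N)^{p/4}\le e^{-3p}$.

Lemma 7 now shows that, w.o.p. over $O$,
$$|\mathbb E_Pf-\mathbb E_{P^*}f|\lesssim v/N+e^{-3\ell/2}.$$
Together with (9), this gives (1). The total failure probability is at most $Ce^{-3\ell}\le e^{-\ell}$. ∎

## B Proofs of Corollary 2 and Theorem 3

Let $\gamma$ be given by Theorem 1 for $\varepsilon/4$, and put $\gamma'=\gamma/4$. Round the regular values of $(S,T)$ to a grid of mesh $\exp(-N^{\gamma/2})$. Let $\bar P$ be the Gaussian model with frame $\Theta$ and the rounded parameters. Its total variation distance from $P^*$ is at most $C\exp(-N^{\gamma/2})$.

The grid has $\exp(CN^{\gamma/2})$ points. Consider any family of $\exp(CN^{\gamma'})$ observables determined by $\bar P$ and independent randomness. By a union bound, Theorem 1 holds simultaneously for the whole family with probability $1-o(1)$.

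**Corollary 2.** Rotate the inputs and the initial weights of each first-layer neuron by $U$. The initial weights keep their law and remain independent of $U$. The iterates rotate accordingly, while losses, norms of per-neuron gradient differences and total variances are unchanged. We may thus assume that the training samples come from $P^*$.

With probability $1-o(1)$, these samples can be coupled to coincide with samples from $\bar P$. The loss and each coordinate of the gradient, at each iterate, then form a family of the above kind after division by $e^{N^{\gamma'}}$. Summing the squares of (1) over the coordinates of a neuron proves the corollary. ∎

**Theorem 3(a).** The oracle returns $\mathbb E_{\bar P}f$ whenever this answer is valid, and $\mathbb E_Pf$ otherwise. Consider the run in which every answer is $a=\mathbb E_{\bar P}f$. Its queries $f$, and the functions $h=(f-a)^2/4$, form a family of the above kind.

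Put $\theta=N^{-1+\varepsilon/4}$ and $e=|\mathbb E_Pf-a|$. Theorem 1 gives
$$e\le\theta\sqrt{\operatorname{Var}_{P^*}f}+2\theta^2,\qquad\mathbb E_{P^*}h\le\mathbb E_Ph+\theta\sqrt{\mathbb E_{P^*}h}+\theta^2 .$$
The second inequality implies $\operatorname{Var}_{P^*}f\le2\operatorname{Var}_Pf+2e^2+12\theta^2$. Substituting in the first gives
$$e\le C\theta\big(\sqrt{\operatorname{Var}_Pf}+\theta\big).$$
All answers are therefore valid at precision $N^{2-\varepsilon}$, and this run is the actual one.

Clip the output to $[-\|g\|_\infty,\|g\|_\infty]$, which can only reduce its error. Its loss is one more observable in the family, so its errors under $P$ and $P^*$ differ by $o(1)$. Under $P^*$, the error is at least the Bayes error given $z^*$, for which $V^\top z^*$ is sufficient. The law of $(\nu,V^\top z^*)$ is within $o(1)$ of $\pi$ in total variation, so this Bayes error is $\mathsf{pmse}_G+o(1)$. ∎

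**Theorem 3(b).** Query the coordinates of $yUx$, truncated at $\log N$. By Lemma 6(a), the truncation error is negligible. By Theorem 1 and the precision of the oracle, the vector of answers is within $o(1)$ in Euclidean norm of its Gaussian value. By Gaussian integration by parts, that value is $\hat g\sqrt\varrho\,\Theta+o(1)$; the normalisation of $z^*$ contributes $o(1)$ by Lemma 6(b). We obtain $\hat\Theta=\Theta+o(1)$.

Predict with $\bar g(\hat\Theta^\top Ux)$, where $\bar g(t)=\mathbb E_{t'}g(\sqrt\varrho\,t+\sqrt{1-\varrho}\,t')$. Since $\bar g$ is Lipschitz and $\|\mathbb Exx^\top\|\le C$, replacing $\hat\Theta$ by $\Theta$ changes the error by $o(1)$. Theorem 1 applied to the resulting loss finishes the proof. ∎

## C Proof of Theorem 4

We rotate within each group of eigenvalues separately. In this appendix
$$z=\mathcal G(c),\quad\Phi=\mathbb Ezc^\top,\quad b=N^\beta,\quad p=\lceil b^3\rceil,\quad w=\Lambda b^{-2/3},$$
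so that $\varrho=\operatorname{tr}(\Phi^\top\Omega^{-1}\Phi)/D$. We choose $\beta_0$ so that all factors $p^C$ are below $N^{1/20}$. The tools of Sec. A.1 apply with this $p$.

**Coordinates.** Let $\Pi_j$ be the spectral projectors of the at most $b$ groups, and let $m_j\ge N/b$ be their ranks. Put $\Phi_j=\Pi_j\Phi$ and $\varrho_j=|\Phi_j|^2/D$. Call $j$ *active* if $\varrho_j\ge b^{-4}$. For active $j$ set
$$S_j=W^\top\Phi_j^\top\Phi_jW/\varrho_j,\qquad V_j=\Phi_jW(\varrho_jS_j)^{-1/2},\qquad J_j=\Phi_j^\top z/\sqrt{\varrho_j}.$$
For inactive $j$, let $V_j$ be empty. Let $J$ have the columns $J_0=c$ and $J_j$ for active $j$, and put $\zeta=W^\top J$.

The matrix $\bar\Gamma=\mathbb EJ^\top J/D$ has entries $\bar\Gamma_{00}=1$ and $\bar\Gamma_{0j}=\sqrt{\varrho_j}$. Its remaining block is diagonal, and $\bar\Gamma_{jj}$ lies between the extreme eigenvalues of group $j$. The Schur complement of this block is $1-\varrho+o(1)$, so $\bar\Gamma$ is well conditioned.

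Put $r_j=|\Pi_jz|$. By Lemma 6(a), the event
$$\mathcal E=\{\|\Gamma-\bar\Gamma\|\lesssim N^{-1/2},\ \ r_j^2\ge m_j/2\Lambda\text{ for all }j\}$$
holds w.o.p. It is invariant under $c\mapsto-c$. Let $\Sigma_W$ be the covariance of $\zeta$ given $W$. Then w.o.p. the matrices $\Sigma_W-\mathbb E\Sigma_W$ and $S_j-I$ have norm $\lesssim N^{-1/2}$, and $\|\Phi_jW\|\le Cb^{-2}$ for inactive $j$.

Condition on the subspaces $U\operatorname{range}(\Pi_j)$ and the frames $\Theta_j=UV_j$. These are independent of $W$. Let $\Pi_j^\perp=\Pi_j-V_jV_j^\top$, and let $\omega_j$ be the direction of $\Pi_j^\perp z$. Then
$$Uz=\sum_j\Big(\Theta_jt_j+\sqrt{r_j^2-|t_j|^2}\;O_j\omega_j\Big),\qquad t_j=S_j^{-1/2}\zeta_j,\tag{11}$$
with independent Haar isometries $O_j$. The terms $t_j$ are absent for inactive $j$.

Averaging a query over the input noise makes it $N^a$-Lipschitz in the input. Round $\Sigma_W$, which determines the $S_j$, to a point $\bar\Sigma$ of a grid with a sufficiently fine inverse-polynomial mesh. There are $\exp(O(b^2\log N))$ relevant grid points. We use the rounded $S_j$ in (11), restrict to $\mathcal E$, and truncate to $\max_j|\zeta_j|\le C\sqrt p$. These changes alter the mean of the query by $O(N^{-2})$.

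For a fixed grid point, the query is now a bounded function $f(\zeta,r,(O_j\omega_j)_j)$ whose form does not depend on $W$. Expand it in harmonics of multi-degree $(k_j)$. Formula (4) applies in each factor. We write $F_k$ for the contribution of total degree $k$ to the mean of the query.

**Total degree 0.** Expand $F_0=\mathbb E_c[\mathbf 1_{\mathcal E}f_0(W^\top J,r)]$ by (2), where $A_k$ now also depends on $r$. Degree $1$ in $W$ vanishes, because $J$ is odd in $c$ while $\Gamma$ and $r$ are even. By Lemma 6(b), in degree $2$ we may replace $\mathbf 1_{\mathcal E}A_2$ by its mean, with an error $\lesssim1/N$. By (3) and Lemma 7, the higher degrees are $\lesssim N^{-3/4}$. Hence w.o.p.
$$|F_0-L|\lesssim N^{-3/4},\qquad L=\mathbb E_c[\mathbf 1_{\mathcal E}A_0]+\tfrac12\big\langle\mathbb E_c[\mathbf 1_{\mathcal E}A_2],\Sigma_W-\mathbb E\Sigma_W\big\rangle .\tag{12}$$

**Total degree 1.** Let $\Psi_j$ be the component of $f$ that has degree one in $\omega_j$ and degree zero elsewhere, multiplied by $\sqrt{m_j/(r_j^2-|t_j|^2)}$. Then $\sum_j|\Psi_j|^2\le C$. Up to a negligible rounding error,
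$$\|F_1\|_2^2=\sum_jm_j^{-1}\big|\Pi_j^\perp\,\mathbb E_c[\mathbf 1_{\mathcal E}\,z\otimes\Psi_j]\big|^2 .$$
Expand each expectation in $W$. Degree $0$ vanishes by oddness. By (3) and Lemma 7, the degrees above $1$ are $\lesssim N^{-1/4}$. In degree $1$, Lemma 6(b) lets us replace $\mathbf 1_{\mathcal E}A_1$ by its mean $\bar A^{(j)}$, with an error $\lesssim N^{-1/2}$. Bessel's inequality gives $\sum_j|\bar A^{(j)}|^2\le C$.

After applying $\Pi_j$, the remaining term involves only the columns of $\Phi_jW$ and, if $j$ is active, those of $\Omega\Phi_jW/\sqrt{\varrho_j}$. For active $j$, the projector $\Pi_j^\perp$ annihilates the former. It reduces the latter to norm at most $Cw$, because $\Omega$ is within $w$ of a scalar on group $j$. For inactive $j$, the former have norm at most $Cb^{-2}\le Cw$. Thus w.o.p. over $W$,
$$\|F_1\|_2^2\le(b/N)\big(Cw^2+p^CN^{-1/2}\big)\le Cb^{-1/3}/N .$$

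**Total degree 2.** Let $Y$ be a matrix with $|Y|=1$ acting between the ranges of $\Pi_j^\perp$ and $\Pi_{j'}^\perp$, and traceless if $j=j'$. Then
$$\mathbb E\langle Y,z^{\otimes2}\rangle^2\le C+\langle Y,\Omega\rangle^2\le C+\mathbf 1_{j=j'}\,m_jw^2 .$$
Divide by $m_jm_{j'}$, as in Sec. A.3. The squared norms of the components of $f$ sum to at most one, so
$$\|F_2\|_2^2\le C(b^2/N^2+bw^2/N)\le Cb^{-1/3}/N .$$

**Total degree at least 3.** On the event to which we restricted, each $\omega_j^\top\omega_j'$ is at most $Cb\sqrt{q/N}$ in $L^q$. By the formula for $Q_k$, a product $\prod_jQ_{k_j}(s_j)$ of total degree at least $k$ has modulus at most $\mathbb E\max_j(s_j^2+\tau_j^2)^{k/2}$. Lemma 7 gives $|F_{\ge3}|\lesssim N^{-3/4}$ w.o.p.

**The oracle.** The oracle answers with $L$ from (12), with $\bar\Sigma$ in place of $\Sigma_W$, whenever this answer is valid. In the run with these answers, the queries depend only on the conditioned subspaces and frames, on $\bar\Sigma$, and on the randomness of the learner.

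Since $p\gg b^2\log N$, the estimates over $W$ hold simultaneously for all grid points and all queries. Given $W$, the queries are independent of the $O_j$. Lemma 7 with $q=\lceil b^{1/100}\rceil$ gives
$$|F_1|+|F_2|\le Cq^4b^{-1/6}N^{-1/2}=o(N^{-1/2-\beta/10}),$$
except with probability $2e^{-q}$. A union bound over the queries shows that all answers are valid with probability $1-o(1)$.

Finally, apply these estimates to the loss of the clipped output. Its test error is $\mathbb E_c[\mathbf 1_{\mathcal E}A_0]+o(1)$. In $A_0$ we may replace $\varphi_\Gamma$ by $\varphi_{\bar\Gamma}$ and remove the truncation, at a cost $o(1)$. We obtain the error of predicting $g(\zeta_0)$ from $(\zeta_j)_{j\ge1}$ and independent variables, under $\varphi_{\bar\Gamma}$. The conditional covariance of $\zeta_0$ is $(1-\varrho+o(1))I_M$, so this error is at least $\mathsf{pmse}_G-o(1)$. ∎

## D Proof of Theorem 5

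The algorithm finds the neurons from the third moment tensor, inverts $\sigma$, and then fits the teacher. Its initial step adapts the clipping and random contractions of Ma et al. (2016) and Schramm and Steurer (2017).

We may assume $\varepsilon\le1$. For the analysis, we use coordinates in which $z_i=\sigma(c_i)$ and $U=I$. Let $\kappa=\mathbb E\sigma^3$. Every query below is a product of at most three sub-Gaussian variables. After truncation, in case (a) it is answered to accuracy $\eta=N^{-1-\varepsilon/3}$.

**The tensor.** The event $|z|<\sqrt N/2$ has exponentially small probability. Outside it, $\vartheta^3-1$ has $L^2$ norm $O(N^{-1/2})$. Lemma 6 gives
$$\mathcal T=\kappa^{-1}\mathbb Ex^{\otimes3}=\sum_ie_i^{\otimes3}+E_0,\qquad|E_0|=O(1),\qquad|E_0(u,u',u'')|=O(N^{-1/2})$$
for all unit vectors $u,u',u''$.

**Finding most neurons.** Querying all entries gives a symmetric tensor $\hat{\mathcal T}$ within $s=O(N^{1/2-\varepsilon/3})$ of $\sum_ie_i^{\otimes3}$. View it as an $N\times N^2$ matrix. Let $\Pi$, of rank $r$, project onto its left singular vectors with singular value above $2$. Then
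$$2\sqrt r\le|\Pi\hat{\mathcal T}|\le\sqrt r+s,$$
so $|\Pi\hat{\mathcal T}|\le2s$. Applying $I-\Pi$ to all three indices gives a tensor $\tilde{\mathcal T}=\sum_ie_i^{\otimes3}+E$, with $|E|\le7s$ and matrix norm at most $2$. For all but $N^{1-\varepsilon/3}$ indices $i$, we have $|E(e_i,\cdot,\cdot)|=o(1)$.

Fix such an $i$ and draw a standard Gaussian vector $\xi=\xi_ie_i+\xi_\perp$. For symmetric matrices $B_k$, the Gaussian series bound of Tropp (2012) is
$$\mathbb P\Big(\big\|\textstyle\sum_k\xi_kB_k\big\|\ge u\Big)\le2N\exp\Big(-u^2\big/2\big\|\textstyle\sum_kB_k^2\big\|\Big).$$
It gives $\|\tilde{\mathcal T}(\xi_\perp,\cdot,\cdot)\|=O(\sqrt{\log N})$ with probability at least $1/2$. Independently, $\xi_i$ exceeds any fixed multiple of $\sqrt{\log N}$ with probability $N^{-O(1)}$. On both events, the top eigenvector of $\tilde{\mathcal T}(\xi,\cdot,\cdot)$ is within a prescribed small constant of $\pm e_i$.

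Repeat this polynomially many times, and try both signs. Keep the unit vectors $u$ whose queried value of $\mathcal T(u,u,u)$ is at least $0.999$. Since $\sum_ju_j^3\le\max_ju_j$, each kept vector is within $1/10$ of some $e_j$. With probability $1-o(1)$, the set $I$ of indices found omits at most $N^{1-\varepsilon/3}$ indices. Keep one vector from each cluster.

**Refinement.** Repeatedly replace $u$ by the normalised query of $\mathcal T(u,u,\cdot)$, which has Euclidean error at most $\sqrt N\eta$. If $|u-e_i|=\delta$, then
$$\mathcal T(u,u,\cdot)=\mathcal T(e_i,e_i,\cdot)+e,\qquad |e|\le2\delta^2+O(\delta N^{-1/2}).$$
Let $u_i^\circ$ be the normalisation of $\mathcal T(e_i,e_i,\cdot)$. It is deterministic, and $|u_i^\circ-e_i|=O(N^{-1/2})$. After $O(\log N)$ steps we obtain $\hat u_i$ with
$$|\hat u_i-u_i^\circ|=O(N^{-1/2-\varepsilon/3}).$$

**Fitting the teacher.** Put $\hat c_i=\sigma^{-1}(\hat u_i^\top x)$ and $c_i^\circ=\sigma^{-1}(u_i^{\circ\top}x)$. Then $\Delta=c^\circ-c$ does not depend on $W$, and
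$$\mathbb E|\Delta|^2=O(1),\qquad\sum_{i\in I}\mathbb E(\hat c_i-c_i^\circ)^2=o(1).$$
Since $g$ is odd, $g(W^\top c)$ has no component of degree $0$ in $W$. By (3), $\mathbb E_W|\mathbb E_c[y\Delta]|^2=O(N^{-1/2})$. Gaussian integration by parts gives $\mathbb E_c[yc]=(\hat g+o(1))W$.

Let $\hat W_i$ be the queried value of $\mathbb E[y\hat c_i]/\hat g$ for $i\in I$, and zero otherwise. Since $\max_iW_i^2=O(\log N/N)$ with probability $1-o(1)$, we get $|\hat W-W|\to0$ in probability. Now
$$\hat W^\top\hat c-\nu=\hat W^\top(\hat c-c^\circ)+(\hat W-W)^\top c^\circ+W^\top\Delta .$$
All three terms tend to zero in $L^2$ over a fresh input, in probability. For the second we use $\|\mathbb Ec^\circ c^{\circ\top}\|=O(1)$, and for the third $\mathbb E(W^\top\Delta)^2=O(1/N)$. The predictor $g(\hat W^\top\hat c)$ proves (a).

For (b), each query has accuracy $N^{-1/2-\varepsilon/3}$. Find starting vectors by testing $\mathcal T(u,u,u)$ on a net of the sphere with small constant mesh. In the refinement, query $\mathcal T(u,u,u')$ for all $u'$ in a $1/2$-net. This determines $\mathcal T(u,u,\cdot)$ to Euclidean accuracy $O(N^{-1/2-\varepsilon/3})$, as before. The queries defining $\hat W$ still have total error $o(1)$, so the rest of the proof is unchanged. ∎
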